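# Diffusion Priors Meet Large Action Spaces: One Action Determines the Optimal Bayes Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with more actions than it can afford to try must rely on its prior. We determine the best Bayes regret that it can then achieve in a contextual bandit whose action parameters are drawn independently from any prior, such as a non-linear diffusion model. Over $n$ rounds, this regret equals the value of a control problem with a single action, up to a factor $O(\log n)$ that cannot be improved. For linear-Gaussian rewards in fixed dimension, one linear program of polynomial size, built from unconditional samples of the prior, attains this guarantee up to a vanishing additive term. For priors on a smooth $k$-dimensional manifold, the optimal regret is $\Theta(n^{(k+2)/(k+4)})$, however large the action space is.

## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context and picks one of $K$ actions, learning only from the action it picked. When every action has its own unknown parameter, a prior learned offline can guide exploration. Aouali [2] proposed diffusion models for this purpose and designed diffusion Thompson sampling (dTS) with large action spaces in mind. The analysis of dTS leaves three issues open. It covers only linear-Gaussian models. It has no matching lower bound. Finally, its bound grows as $\sqrt{nK}$, a dependence attributed to the per-action setting. Such a bound is uninformative when $K\ge n$, as in the experiments of [2] with $K=10^4$ and $n=5000$.

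We address all three issues for large action spaces with independent actions. Precisely, we define a problem in which *one* action watches the stream of contexts and decides which ones to claim. Its value determines the optimal Bayes regret up to $O(\log n)$, for every prior, reward model and context distribution (Theorem 1). The comparison is with the best algorithm for that very prior, and the constants are absolute. The result holds when $K\ge2n$. It also holds for smaller $K$, as long as the optimal regret is below the cost of trying every action once by a factor of order $\log^2n$. We then solve the one-action problem by linear programming (Theorem 2) and use it to find the optimal rates for low-dimensional priors (Theorem 3). In contrast, when $K\ge2n$, exact Thompson sampling improves on random play by at most a factor of six (Proposition 2).

The closest statistical results concern infinitely many actions without contexts [6, 7, 22]. The closest algorithmic results use relaxations like ours to approximate the optimal *reward* [9, 11], which does not control regret. To our knowledge, no earlier result characterizes contextual Bayes regret for arbitrary priors. Appendix A gives a fuller comparison.

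## 2 Setting

There are $n\ge2$ rounds and $K\ge2$ actions. In round $t$, the agent sees a context $X_t$, takes an action $A_t\in[K]$ and observes $Y_t\sim P(\cdot\mid X_t;\theta_{A_t})$. The contexts are i.i.d. with law $\nu$ and independent of the parameters. The expected reward is $r(X_t,\theta_{A_t})$. Generalized linear models are the main example, but we only need standard Borel spaces and $\mathbb E|r(X,\theta)|<\infty$.

Each action parameter is generated by a pre-trained diffusion model:
$$
\psi_{a,L}\sim\mathcal N(0,\Sigma_{L+1}),\qquad
\psi_{a,\ell-1}\mid\psi_{a,\ell}\sim\mathcal N(f_\ell(\psi_{a,\ell}),\Sigma_\ell),\qquad
\theta_a\mid\psi_{a,1}\sim\mathcal N(f_1(\psi_{a,1}),\Sigma_1).
$$
The links $f_\ell$ are arbitrary and the covariances may be singular. All we use is that the $\theta_a$ are i.i.d. with some law $\pi$. The agent knows $\pi$, $\nu$, $P$ and $r$.

The Bayes regret of an algorithm is
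$$
\mathcal{BR}(n,K)=\mathbb E\sum_{t=1}^n\Big(\max_{a\in[K]}r(X_t,\theta_a)-r(X_t,\theta_{A_t})\Big),
$$
and $\mathcal{BR}^*(n,K)$ is its infimum over all algorithms. Let $v_K=\mathbb E\max_{a\le K}r(X,\theta_a)$. We allow $K=\infty$ when $v_\infty<\infty$.

Unused actions are i.i.d. and independent of the history. We may therefore label actions in the order of their first play. Since at most $n$ actions are played,
$$
\mathcal{BR}(n,K')=\mathcal{BR}(n,K)+n(v_{K'}-v_K)\qquad\text{for }K'\ge K\ge n,\tag{1}
$$
and the same identity holds for $\mathcal{BR}^*$.

**Remark 1 (Shared latent parameters).** In the formal model of [2], all actions share one latent chain. They are i.i.d. given $\psi_1$, so Theorem 1 applies when $\psi_1$ is revealed and gives a lower bound when it is not. We give each action its own chain because a diffusion model trained on action parameters describes the law of one action.

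## 3 Diffusion bidding

### 3.1 The one-action problem

**Shortfall.** Let $J=\lceil K/2\rceil$ and draw $\theta'_1,\dots,\theta'_J$ independently from $\pi$. The *shortfall* of a parameter $\theta$ in context $x$ is
$$
\Delta(x,\theta)=\mathbb E\Big(\max_{j\le J}r(x,\theta'_j)-r(x,\theta)\Big)_+ .
$$
For $K=\infty$, this is the gap to the best reward that the prior allows. An unused action has expected shortfall $\bar\Delta(x)=\int\Delta(x,\theta)\,\pi(d\theta)$. We write $\bar\Delta=\mathbb E\bar\Delta(X)$ and $g=\operatorname{ess\,inf}_x\bar\Delta(x)$.

**Bidding rules.** A single action with parameter $\theta\sim\pi$ watches $X_1,\dots,X_n$. It may *claim* round $t$, in which case $Z_t=1$ and it observes $Y_t\sim P(\cdot\mid X_t;\theta)$. Otherwise $Z_t=0$. Its *record* $R_t$ lists the triples $(s,X_s,Y_s)$ of the rounds $s<t$ that it claimed. Under a *bidding rule* $b$, it claims round $t$ with probability $b_t(R_t,X_t)$. The rule is *fair* if
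$$
\mathbb E\,b_t(R_t,x)=1/n\qquad\text{for all }t\text{ and }\nu\text{-almost all }x .
$$
The constant bid $1/n$ is fair. The one-action problem is
$$
\Phi=\inf_{b\text{ fair}}V(b),\qquad V(b)=n\,\mathbb E\sum_{t=1}^nZ_t\,\Delta(X_t,\theta).\tag{2}
$$
The first record is empty, so $g\le\bar\Delta\le\Phi\le n\bar\Delta$.

### 3.2 Algorithm

We run many independent copies of a fair rule. Two difficulties arise. Several copies may want the same context, and a context that a copy misses may never return. We handle both by slowing the copies down and splitting a Poisson number of rounds among them.

> **Algorithm 1: dBid (diffusion bidding)**
>
> **Input:** a fair rule $b$. Set $m=\lceil24\log n\rceil$ and $N=nm$.
>
> Create $N$ bidders, each with age $s_i=1$ and an empty record $R^i$. A bidder receives an unused action when it is first played, and keeps it.
>
> **For** blocks $j=1,\dots,n$:
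>
> 1. Freeze the bids $q_i(x)=b_{s_i}(R^i,x)$. Let $Q=\sum_iq_i$, $\;D=\{x:m/2\le Q(x)\le2m\}$ and $p_i=\int q_i\,d\nu$. Let $\kappa_i=-\log(1-p_i/2)/p_i<1$, with $\kappa_i=1/2$ if $p_i=0$.
> 2. With probability $1-e^{-N\nu(D^c)}$, leave the loop.
> 3. Play a $\mathrm{Poisson}(2m)$ number of rounds. At a context $x\in D$, play bidder $i$ with probability $q_i(x)/Q(x)$, and then *mark* the round for $i$ with probability $\kappa_iQ(x)/(2m)$. At $x\notin D$, play an unused action.
> 4. A bidder with a marked round appends $(s_i,x,y)$ from the first such round to its record, and its age increases by one. Every other bidder ages by one with probability $(1-p_i)/(2-p_i)$.
>
> After the loop, play one unused action in all remaining rounds. Stop as soon as $n$ rounds have been played.

### 3.3 Computing the bids

Suppose that contexts and observations take finitely many values. Let $\mu$ range over the reachable posteriors of one action. Let $T(\mu'\mid\mu,x)$ be the law of the posterior after a claim at $x$, and $\Delta(x,\mu)$ the posterior mean shortfall. Then (2) is the linear program
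$$
\begin{aligned}
\min\quad& n\sum_{t,\mu,x}\nu(x)\,z_t(\mu,x)\,\Delta(x,\mu)\\
\text{s.t.}\quad&0\le z_t(\mu,x)\le u_t(\mu),\qquad\sum_\mu z_t(\mu,x)=1/n,\qquad u_1(\mu)=\mathbf 1\{\mu=\pi\},\\
&u_{t+1}(\mu')=u_t(\mu')+\sum_{\mu,x}\nu(x)\,z_t(\mu,x)\big(T(\mu'\mid\mu,x)-\mathbf 1\{\mu'=\mu\}\big).
\end{aligned}\tag{3}
$$
Indeed, let $\mu_t$ be the posterior given $R_t$. A fair rule gives the feasible point $u_t(\mu)=\mathbb P(\mu_t=\mu)$, $z_t(\mu,x)=\mathbb E[\mathbf 1\{\mu_t=\mu\}b_t(R_t,x)]$, with the same value. Conversely, by induction on $t$, the bids $z_t(\mu_t,x)/u_t(\mu_t)$ reproduce any feasible point.

## 4 Theoretical guarantees

Our main result makes no assumption beyond those of Section 2.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that either*

*(a) $K\ge2n$, or*

*(b) $g>0$ and $gK\ge C\min\{\Phi,\mathcal{BR}^*(n,K)\}\log^2n$.*

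*Then*
$$
\tfrac12\,\Phi\;\le\;\mathcal{BR}^*(n,K)\;\le\;C\,\Phi\log n .
$$
*The upper bound is attained by dBid with any fair rule of value at most $2\Phi$, with restarts in case (b).*

**Proposition 1 (The logarithm is necessary).** *For all large $n$, there is a problem with $K=2n$, $\Phi\le1$ and $\mathcal{BR}^*(n,K)=\Omega(\log n)$.*

Next, the agent needs only samples from the diffusion model and from the context distribution.

**Theorem 2.** *Fix $d$. Let $P(\cdot\mid x;\theta)=\mathcal N(x^\top\theta,1)$ and $r(x,\theta)=x^\top\theta$ with $x,\theta\in\mathbb R^d$. Assume $\|X\|\le1$, $\mathbb E\|\theta\|^2\le1$ and $K\ge2n$. There is an algorithm that accesses $\pi$ and $\nu$ only through $n^{O(d)}$ independent samples, solves one linear program of size $n^{O(d^2)}$, uses $n^{O(d^2)}$ further operations on real numbers, and satisfies*
$$
\mathcal{BR}(n,K)\le C\log n\,\big(\mathcal{BR}^*(n,K)+C_d/n\big).
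$$
*Here $C$ is absolute and $C_d$ depends only on $d$.*

**Explicit rates.** Diffusion models are often used for data with low-dimensional structure. We describe such priors by three assumptions.

**(A1)** The rewards are linear-Gaussian, as in Theorem 2.

**(A2)** The contexts have a density on the unit sphere of $\mathbb R^d$, bounded above and away from zero.

**(A3)** We have $\theta=(1-U)W$ with $U$ and $W$ independent. The vector $W$ has a density, bounded above and away from zero, on a smooth compact submanifold $\mathcal S\subset\mathbb R^d$ without boundary, of dimension $1\le k<d$. Either $U=0$, and we set $\alpha=0$; or $U\in[0,1]$ satisfies $\mathbb P(U\le u)\asymp u^\alpha$ on $(0,1]$ for some $\alpha>0$, and the origin is interior to the convex hull of $\mathcal S$.

Thus $\alpha$ measures how thinly the prior reaches $\mathcal S$.

**Theorem 3.** *Assume (A1)–(A3). Let $\beta=k/2+\alpha$ and $\gamma=k/2+\max\{1,\alpha\}$. There are $c,C>0$, depending only on $\pi$ and $\nu$, such that for all large $n$ and all $Cn^{\beta/(\gamma+1)}\le K\le\infty$,*
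$$
c\,n^{\gamma/(\gamma+1)}\le\mathcal{BR}^*(n,K)\le C\,n^{\gamma/(\gamma+1)}\log^3n .
$$
*If $\alpha=0$, the logarithmic factor can be removed, so that $\mathcal{BR}^*(n,K)=\Theta\big(n^{(k+2)/(k+4)}\big)$.*

For example, a closed curve gives $n^{3/5}$ in every ambient dimension. The uniform prior on a smooth convex body around the origin has $k=d-1$ and $\alpha=1$, and gives $\tilde\Theta(n^{(d+1)/(d+3)})$.

**Technical contributions.** Replacing a hard constraint by one in expectation is Whittle's idea [23]. Three further steps are needed here. First, regret couples all actions through a maximum, and Lemma 1 replaces it by a nonnegative per-action cost. Second, an action can only be trained on contexts that actually arrive. Lemma 3 trains independent adaptive copies on one stream, with errors that are all proportional to $\Phi$. Third, a lower bound must exclude agents that screen many actions cheaply and keep the lucky ones. Inequality (7) does so by bounding the probability that an action is well learned in proportion to its expected cost.

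**Limitations.** The contexts must be i.i.d., and our upper bounds need independent actions. Theorem 1 does not cover problems where trying every action is cheap relative to the regret. The program in Theorem 2 is polynomial only for fixed $d$. We have not optimized constants or run experiments.

### 4.1 Discussion

**Computational benefits.** Dynamic programming for the Bayes-optimal policy tracks the posteriors of all played actions jointly. Program (3) tracks one posterior, and its size does not depend on $K$. Posterior sampling, even when exact, is no substitute in this regime. Russo and Van Roy [20] observed this without contexts, and it holds for every prior.

**Proposition 2.** *If $2n\le K<\infty$, exact Thompson sampling with uniform tie-breaking has at least one sixth of the Bayes regret of uniformly random play.*

**Statistical benefits.** No algorithm that ignores the prior has the guarantee of Theorem 1. Take (A1), $K=\infty$ and two equally likely contexts $e_1,e_2$. Consider the two priors $\theta=(\pm\varepsilon B,B)$, where $B$ is a fair bit and $\varepsilon=1/(4\sqrt n)$. An agent that knows the sign identifies $B$ from $O(\log n)$ plays at $e_2$. It keeps one action of each kind and has regret $O(\log n)$. For an agent that does not know the sign, the two joint laws of bits and history are within $1/4$ in total variation, by Pinsker's inequality. Every play at $e_1$ loses $\varepsilon$ under one of the signs, so its two regrets sum to at least $\sqrt n/16$.

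**Regret independent of $K$?** By (1), once $K\ge n$, the number of actions matters only through the benchmark $v_K$. With linear rewards, a nondegenerate Gaussian last layer makes $v_K$ unbounded. For the bounded priors of Theorem 3, the optimal rate stops depending on $K$ at $K\asymp n^{\beta/(\gamma+1)}\ll n$, and no feature map is needed.

Without contexts, a reward tail with exponent $\beta$ gives regret $\tilde O(n^{\max\{1/2,\,\beta/(\beta+1)\}})$ [22]. Theorem 3 shows that contexts leave this exponent unchanged exactly when $\alpha\ge1$. For $\alpha<1$, learning which contexts suit an action costs more than finding good actions.

## 5 Conclusion

For large action spaces with independent parameters, the optimal Bayes regret is a one-action quantity, up to a necessary logarithmic factor. This gives a near-optimal algorithm and a matching lower bound for every diffusion prior and reward model. Shared latent parameters, and efficient solutions of (2) in high dimension, remain open.

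# Supplementary materials

## A Extended related work

**Bandits with diffusion priors** were studied in [2, 14, 15], all through Thompson sampling. The guarantees are a linear-Gaussian regret bound [2] and asymptotic consistency of an approximate posterior [15]. Exact posterior sampling from a diffusion prior is hard in high dimension [12, 17].

**Bayes regret lower bounds.** Lai [16] found the asymptotic Bayes regret for a fixed number of actions without contexts, and [4] gives finite-time upper bounds of that order. Works on structured priors [2, 3, 13] note the absence of matching lower bounds.

**Large action spaces.** Subsampling and tail exponents come from bandits with infinitely many actions [6, 7, 22]. Bayati et al. [5] analyze subsampled greedy policies without contexts and report contextual experiments. Our upper bounds in Theorem 3 also subsample. Existing contextual bounds free of $K$ use known action features [24] or a regression class shared across actions [25].

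**Relaxations.** Single-action relaxations [23] give constant-factor guarantees on reward or utility without contexts [9, 11]. Brown and Zhang [8] allow a shared signal and prove asymptotic optimality as the number of subproblems grows. Singla [21] treats covering problems with costly probes, which can be made at will. Our logarithmic oversampling is the usual device of randomized rounding [18] for covering problems, and Proposition 1 adapts the standard integrality gap of set cover.

**Information bounds.** The proof of (7) uses the integration by parts behind the van Trees inequality [10]. The principle that curvature makes information cost regret appears in [19].

## B Regret proof

### B.1 Sketch of the proof

The shortfall of an algorithm is $S=\mathbb E\sum_t\Delta(X_t,\theta_{A_t})$. Keeping $\Delta$ fixed, we also consider algorithms with an unlimited supply of actions. Let $I=\lfloor K/2\rfloor$, so that $I+J=K$. Theorem 1 follows from three lemmas.

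**Lemma 1.** *For any algorithm, the expected shortfall accumulated up to and including the first play of action $I$ (or up to round $n$, if there is none) is at most $\mathcal{BR}(n,K)$. If the algorithm only plays actions in $[I]$, then $S\le\mathcal{BR}(n,K)\le3S$.*

**Lemma 2.** *Every algorithm, even with an unlimited supply of actions, has $S\ge\Phi$.*

**Lemma 3.** *With an unlimited supply and a fair rule $b$, dBid has $S\le12\,m\,V(b)$.*

### B.2 Proof of Lemma 1

For $K=\infty$, regret and shortfall coincide. Otherwise, fix $t$ and condition on $X_t$. Let $F=r(X_t,\theta_{A_t})$. Let $M_1$ and $M_2$ be the best expected rewards among the first $I$ and the last $J$ actions.

As long as the algorithm stays in $[I]$, its trajectory is independent of $M_2$. The regret of the round is at least $(M_2-F)_+$, whose mean given that trajectory and the first $I$ parameters is $\Delta(X_t,\theta_{A_t})$. The regret of any later round is nonnegative. This proves both lower bounds on regret.

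For the upper bound, the regret of the round is at most $(M_2-F)_++(M_1-F)$. Since $F\le M_1$, we have $\mathbb P(F\le u)+\mathbb P(M_1>u)\ge1$ for every $u$, so one of these probabilities is at least $1/2$. Using $I\le J$,
$$
\mathbb P(F\le u<M_1)\le2\,\mathbb P(F\le u)\,\mathbb P(M_1>u)\le2\,\mathbb P(F\le u)\,\mathbb P(M_2>u).
$$
Integrating over $u$ gives $\mathbb E(M_1-F)\le2\,\mathbb E(M_2-F)_+$. ∎

### B.3 Proof of Lemma 2

The algorithm only plays actions in $[n]$. Draw $a$ uniformly from $[n]$, independently of everything else. Set $Z_t=\mathbf 1\{A_t=a\}$ and let $R_t$ be the record of action $a$. Define
$$
b_t(R,x)=\mathbb P(Z_t=1\mid R_t=R,\,X_t=x).
$$

Let $\Xi$ collect $a$, all contexts, the random seed of the algorithm, and the parameters and observation noise of all other actions. It is independent of $\theta_a$ and of the noise of action $a$. Given $\Xi$, the algorithm is a deterministic adaptive experiment on $\theta_a$. The law of $\theta_a$ given $(\Xi,R_t)$ is therefore obtained by applying Bayes' rule along the record, and depends only on $R_t$.

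The pair $(X_t,Z_t)$ is a function of $(\Xi,R_t)$, so it is independent of $\theta_a$ given $R_t$. Also, $X_t$ is independent of $R_t$. By induction on $t$, the tuple $(\theta_a,R_t,X_t,Z_t)$ has the same law as in the one-action process under $b$.

Finally, $\mathbb P(Z_t=1\mid X_t)=1/n$, so $b$ is fair. Averaging over $a$ gives $V(b)=S$. ∎

### B.4 Proof of Lemma 3

We may assign i.i.d. parameters $\theta_i$ to the bidders in advance. Shortfalls are nonnegative, so we may also let the loop run beyond round $n$. Let $\Gamma_j=(\theta_i,s_i,R^i)_{i\le N}$ be the configuration at the start of block $j$.

Let $\mathbb Q_j$ be the law of $N$ independent triples $(\theta,s,R_s)$. Here $(\theta,R_1,\dots,R_n)$ follows the one-action process under $b$, and $s-1\sim\mathrm{Bin}(j-1,1/2)$ is independent of it.

**(I) Independence.** We claim that, as measures,
$$
\mathbb P(\Gamma_j\in\cdot\,,\ \text{block }j\text{ is reached})\le\mathbb Q_j .\tag{4}
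$$
This holds for $j=1$. Fix $\Gamma_j$ and consider an *ideal* block. In it, the bidders receive independent Poisson processes of marked contexts, with intensities $\kappa_iq_i\,d\nu$, together with the corresponding observations. They then apply step 4.

In the ideal block, bidder $i$ is marked with probability $1-e^{-\kappa_ip_i}=p_i/2$, and its first marked context has law $q_i\,d\nu/p_i$. It ages without a claim with probability
$$
(1-p_i/2)\,\frac{1-p_i}{2-p_i}=\frac{1-p_i}{2}.
$$
So each bidder independently makes one step of the one-action process with probability $1/2$. Hence the ideal block maps $\mathbb Q_j$ to $\mathbb Q_{j+1}$.

In the real block, by Poisson splitting, the marked contexts of the bidders are independent Poisson processes with intensities
$$
2m\cdot\frac{q_i}{Q}\cdot\frac{\kappa_iQ}{2m}\,\mathbf 1_D\,d\nu=\kappa_iq_i\mathbf 1_D\,d\nu .
$$
This is the ideal block conditioned on having no point outside $D$. That event has probability
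$$
\exp\Big(-\int_{D^c}\sum_i\kappa_iq_i\,d\nu\Big)\ge e^{-N\nu(D^c)},
$$
and the right side is the probability of passing step 2. Thus the real transition, restricted to passing step 2, is dominated by the ideal one. This proves (4) by induction.

**(II) Concentration.** Under $\mathbb Q_j$ and for almost every $x$, the bids $q_i(x)$ are i.i.d. in $[0,1]$. They have mean $1/n$ by fairness, so $Q(x)$ has mean $m$. Chernoff's bounds give
$$
\mathbb Q_j(x\notin D)\le e^{-m/8}+e^{-m/3}\le2n^{-3}.\tag{5}
$$

**(III) Shortfall.** Let $\ell_s=n\,\mathbb E[Z_s\Delta(X_s,\theta)]$ in the one-action process, so that $V(b)=\sum_s\ell_s$. Given $\Gamma_j$, the rounds of block $j$ with contexts in $D$ have expected shortfall at most
$$
2m\cdot\frac2m\sum_i\int\Delta(x,\theta_i)\,q_i(x)\,\nu(dx).
$$
By (4), their contribution to $S$ is at most $4m\sum_s\mathbb Q_j(s_1=s)\,\ell_s$. An ideal bidder spends on average at most two blocks at each age. Summing over $j$ gives at most $8mV(b)$.

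By (4) and (5), contexts outside $D$ contribute at most $n\cdot2m\cdot2n^{-3}\bar\Delta\le m\bar\Delta$.

The probability of ever leaving at step 2 is at most $n\cdot N\cdot2n^{-3}=2m/n$. By Chebyshev's inequality, the $n$ block lengths sum to less than $n$ with probability at most $1/n$. In either case, the remaining rounds cost at most $n\bar\Delta$ in expectation. These cases contribute at most $(2m+1)\bar\Delta$.

Since $\bar\Delta\le V(b)$, the total is at most $(11m+1)V(b)$. ∎

### B.5 Proof of Theorem 1

Choose a fair rule of value at most $2\Phi$. If $\Phi=0$, then $\bar\Delta=0$ and the constant rule qualifies. By Lemma 3, dBid has shortfall at most $S_0=24m\Phi$.

**Case (a).** Every algorithm stays in $[n]\subseteq[I]$. Lemmas 1 and 2 give $\Phi\le\mathcal{BR}^*\le3S_0$.

**Case (b), lower bound.** We may assume $K<2n$. We show that
$$
\mathcal{BR}^*\ge\min\{\Phi/2,\;gK/6\}.\tag{6}
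$$
Take an algorithm with regret $B<gK/6\le gI/2$. Interrupt it just after its first play of action $I$. By Lemma 1, this run has expected shortfall at most $B$. Each first play of an action costs at least $g$ in conditional expectation. So the run is interrupted with probability at most $B/(gI)\le1/2$.

With an unlimited supply, restart the algorithm on new actions after each interruption, until $n$ rounds have been played. The runs are independent, so the total shortfall is at most $2B$. Lemma 2 gives $\Phi\le2B$, which proves (6).

For $C$ large, condition (b) and (6) together imply $\mathcal{BR}^*\ge\Phi/2$. Hence $gK\ge(C/2)\,\Phi\log^2n$.

**Case (b), upper bound.** Interrupt dBid once it has played $N_0=\lceil2S_0/g\rceil$ distinct actions. As above, this has probability at most $1/2$. Restart it on new actions, for at most $\lceil\log_2n\rceil$ runs in all. If every run is interrupted, which has probability at most $1/n$, play one unused action to the end.

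The shortfall is at most $2S_0+\bar\Delta$. At most $N_0\lceil\log_2n\rceil+1$ actions are used. Since $g\le\Phi$, this number is $O(\Phi\log^2n/g)$, which is at most $I$ for $C$ large. Lemma 1 concludes the proof. ∎

### B.6 Proofs of Propositions 1 and 2

**Proposition 1.** Let contexts be uniform on the standard basis of $\mathbb R^n$, let $\theta$ be uniform on $\{0,1\}^n$, and let $r(x,\theta)=x^\top\theta$. Suppose that each observation reveals $\theta$. Then $\Delta(x,\theta)\le1-x^\top\theta$.

Consider the following rule. With an empty record, bid $1/n$ in round 1 and $1/(n-1)$ in round 2. From round 3 on, with a nonempty record, bid $x^\top\theta$. Bid zero otherwise. This rule is fair and incurs shortfall only in the first two rounds, so $\Phi\le1$.

For any algorithm, let $Z$ count the rounds with zero expected reward. The regret is at least $\mathbb EZ-n2^{-K}$. Put $\ell=\lfloor\frac12\log_2n\rfloor$. Each first play has zero reward with probability $1/2$. So if more than $\ell$ actions are played with probability at least $1/2$, then $\mathbb EZ\ge\ell/4$.

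Otherwise, count the rounds in which the first $\ell$ actions all have zero reward. This count has mean $n2^{-\ell}\ge\sqrt n$. Its variance is at most twice its mean, because two contexts coincide with probability $1/n$. For large $n$, it is at least $\ell$ with probability at least $3/4$. Again $\mathbb EZ\ge\ell/4$. ∎

**Proposition 2.** Let $A_{t,*}$ be the optimal action, with uniform tie-breaking. Given the history and $X_t$, the actions $A_t$ and $A_{t,*}$ have the same law. Label the actions played before round $t$ first, in their order of first play. The relabeled parameters are i.i.d., so the label of $A_{t,*}$ is uniform given $X_t$. Hence, given $X_t$, the action $A_t$ is unused with probability at least $1-n/K\ge1/2$.

In that case at least $J$ other actions are unused, and the conditional regret is at least $\bar\Delta(X_t)$. The total regret is thus at least $n\bar\Delta/2$. Random play has the same regret as always playing action 1, which is at most $3n\bar\Delta$ by Lemma 1. ∎

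## C Proof of Theorem 2

By (1), it suffices to treat $K=2n$. Error constants below may depend on $d$.

**A finite model.** Let $\delta=n^{-30}$. Round contexts and parameters toward zero on the grid $\delta\mathbb Z^d$, and send parameters of norm above $n^{10}$ to zero. There are $n^{O(d)}$ possible values. So $n^{O(d)}$ samples give empirical laws $\pi'$ and $\nu'$ whose expected total variation distances from the rounded laws are at most $\delta$.

The finite model has prior $\pi'$, contexts $\nu'$ and expected rewards $x^\top\theta$. Let $\varphi$ be the standard normal density. The observation equals $y\in\delta\mathbb Z\cap[-n^{11},n^{11}]$ with probability
$$
(1-\delta)\,\delta\,\varphi(y-x^\top\theta).
$$
These probabilities sum to at most $(1-\delta)(1+\delta)\le1$. With the remaining probability, the observation reveals $\theta$.

In this model, a posterior is either a point mass or is determined by the sums $\sum X_sX_s^\top$ and $\sum X_sY_s$ over the record. Their entries lie in $\delta^2\mathbb Z$ and are polynomially bounded, so there are $n^{O(d^2)}$ posteriors. The shortfalls can be computed by sorting the rewards of the atoms of $\pi'$. Thus (3) has size $n^{O(d^2)}$, and dBid runs in $n^{O(d^2)}$ operations. By Theorem 1, its regret in the finite model is at most $C\log n$ times the optimum there.

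**Transfer.** An algorithm for the finite model runs in the true model on rounded contexts and rewards. An algorithm for the true model runs in the finite model if we redraw each context from $\nu$ conditioned on its cell, and spread each reward uniformly over its cell. On inputs outside its model, an algorithm acts arbitrarily.

In both directions we couple the two runs. All $2n$ true parameters have norm at most $n^{10}$, except with probability $2n^{-19}$. On that event, rounding changes each expected reward by $O(n^{-20})$, and the observation laws differ by $O(n^{-20})$ in total variation in each round. Averaged over the samples, the coupling therefore fails with probability $O(n^{-19})$.

On success, the two regrets differ by $O(n^{-19})$. In either model the regret is at most $2n\max_a\|\theta_a\|$, which has $L^2$ norm at most $2n\sqrt{2n}$. By Cauchy–Schwarz, failure contributes $O(1/n)$.

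So the expected optimum of the finite model is at most $\mathcal{BR}^*+O(1/n)$, and transferring dBid to the true model adds $O(1/n)$. ∎

## D Proof of Theorem 3

Let $h(x)=\max_{w\in\mathcal S}x^\top w$, attained at $w_x$. Throughout, $\Delta(x,\theta)=h(x)-x^\top\theta$ is the shortfall for $K=\infty$. The constants $c,C>0$ depend on $\pi,\nu$ and may change between lines. Put $\varepsilon=n^{-1/(\gamma+1)}$ and $\rho=\sqrt\varepsilon$.

### D.1 Geometry

Let $e(x,w)=h(x)-x^\top w$, and let $\Pi_w$ project onto the tangent space of $\mathcal S$ at $w$. By (A3),
$$
\Delta(x,\theta)=Uh(x)+(1-U)\,e(x,W)\asymp U+e(x,W).
$$
We use three facts about unit vectors $x$.

**(G1)** *We have $\|\Pi_wx\|^2\le Ce(x,w)$ and $e(x,w)\le C\|w-w_x\|^2$.* Indeed, $e(x,\cdot)$ is nonnegative and has uniformly bounded second derivatives along geodesics. Moving along its negative gradient $\Pi_wx$ gives the first bound. Its value and gradient vanish at $w_x$, which gives the second.

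**(G2)** *For every $z\in\mathbb R^d$, $\nu\{x:\|w_x-z\|\le\rho\}\le C\rho^k$.* If this set is nonempty, fix $w\in\mathcal S$ within $\rho$ of $z$. Since $\Pi_{w_x}x=0$ and the projections are Lipschitz in their base point, every $x$ in the set satisfies $\|\Pi_wx\|\le C\rho$. Now apply (A2).

**(G3)** *There is a set $\mathcal X_0$ with $\nu(\mathcal X_0)>0$ on which $e(x,w)\ge c\|w-w_x\|^2$ for all $w\in\mathcal S$.* Let $w_0\in\mathcal S$ have maximal norm and set $x_0=w_0/\|w_0\|$. Then $\|w-w_0\|^2\le2\|w_0\|\,e(x_0,w)$. So $e(x_0,\cdot)$ has a positive definite Hessian near $w_0$ and is bounded away from zero elsewhere. Both properties hold uniformly for $x$ in a small neighborhood $\mathcal X_0$ of $x_0$.

For $u\le1$, it follows that $\mathbb P(\Delta(x,\theta)\le u)\ge cu^\beta$ for all $x$, and that $\mathbb P(\Delta(x,\theta)\le u)\le Cu^\beta$ for $x\in\mathcal X_0$. The first bound gives $v_\infty-v_M\le CM^{-1/\beta}$ for every $M\ge1$.

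### D.2 Lower bound

For a bidding rule, fair or not, define
$$
H=\mathbb E\sum_tZ_t\mathbf 1\{X_t\in\mathcal X_0\},\qquad G=\mathbb E\sum_tZ_t\Delta(X_t,\theta).
$$
We prove that $H\le CG/\varepsilon$. A fair rule has $H=\nu(\mathcal X_0)$ and value $nG$, so this gives $\Phi\ge cn\varepsilon$. By Lemma 2,
$$
\mathcal{BR}^*(n,K)\ge\Phi-n(v_\infty-v_K)\ge cn\varepsilon-CnK^{-1/\beta},
$$
which is the claimed lower bound for the stated range of $K$.

**(I) The case $\alpha\ge1$.** Here $n\varepsilon^\beta=1/\varepsilon$. Claims with $\Delta>\varepsilon$ contribute at most $G/\varepsilon$ to $H$. Let $O_t$ be the event that some round up to $t$ is claimed. The first claim is made with an empty record, so $(O_t,X_t)$ is independent of $\theta$. The other claims therefore contribute at most $Cn\varepsilon^\beta\,\mathbb P(O_n)$. Finally, $G\ge g\,\mathbb P(O_n)$ and $g\ge c\,\mathbb EU>0$.

**(II) The case $\alpha<1$.** Here $n\rho^{k+4}=1$. Replacing the law of $W$ by the uniform law on $\mathcal S$ changes $G$ and $H$ by bounded factors, so assume that $W$ is uniform. Given $(R_t,U)$, it has density
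$$
f_t(w)\propto\exp\Big(-\tfrac12\sum_{s<t}Z_s\big(Y_s-(1-U)X_s^\top w\big)^2\Big).
$$
Let $\bar w_t$ be its mean. Define its variance and Fisher information by
$$
\sigma_t^2=\int\|w-\bar w_t\|^2f_t,\qquad\mathcal I_t=\int\|\nabla\log f_t\|^2f_t,
$$
with gradients and integrals taken on $\mathcal S$.

The function $\frac12\|w-\bar w_t\|^2$ has gradient $\Pi_w(w-\bar w_t)$. Its Laplacian is at least $k-C\|w-\bar w_t\|$, because the mean curvature of $\mathcal S$ is bounded. Integration by parts and Cauchy–Schwarz give
$$
k-C\sigma_t\le\sigma_t\sqrt{\mathcal I_t}.
$$
For large $n$, the event $\sigma_t\le\rho$ thus implies $\mathcal I_t\ge1/(4\rho^2)$.

Let $\zeta_s$ be the reward noise. Given $(U,W)$, the score
$$
\nabla\log f_t(W)=(1-U)\sum_{s<t}Z_s\,\zeta_s\,\Pi_WX_s
$$
is a martingale. Hence $\mathbb E\,\mathcal I_t\le\mathbb E\sum_sZ_s\|\Pi_WX_s\|^2\le CG$ by (G1). Markov's inequality yields
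$$
\mathbb P(\sigma_t\le\rho)\le C\rho^2G.\tag{7}
$$

Given $(R_t,U)$, the pair $(X_t,Z_t)$ is independent of $W$. By (G3), a claim at $x\in\mathcal X_0$ has conditional expected shortfall at least $c\,(\sigma_t^2+\|w_x-\bar w_t\|^2)$. So claims with $\sigma_t>\rho$ or $\|w_{X_t}-\bar w_t\|>\rho$ contribute at most $CG/\rho^2$ to $H$. By (G2) and (7), the other claims contribute at most
$$
Cn\rho^k\cdot\rho^2G=CG/\rho^2 .
$$
Since $\rho^2=\varepsilon$, this proves $H\le CG/\varepsilon$.

### D.3 Upper bound

We use only $M=\lceil\varepsilon^{-\beta}\rceil\le K$ actions. The regret is at most the shortfall, which we now bound.

**(I) The case $\alpha=0$.** Play each action in $\tau=\lceil\rho^{-2}\rceil$ consecutive rounds. Let $\hat\theta_a$ be the average of $(\mathbb EXX^\top)^{-1}X_tY_t$ over those rounds. Given the parameters, the error $E_a=\|\hat\theta_a-\theta_a\|$ satisfies $\mathbb P(E_a\ge u)\le Ce^{-cu^2/\rho^2}$.

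Afterwards, at context $x$, play the action $A$ whose estimate is closest to $w_x$. Let $D_a=\|\theta_a-w_x\|$ and let $a_0$ minimize $D_a$. Then $D_A\le D_{a_0}+E_{a_0}+E_A$. Splitting on whether $E_A<D_A/2$ gives
$$
D_A^2\le4(D_{a_0}+E_{a_0})^2+\sum_{a\le M}D_a^2\,\mathbf 1\{E_a\ge D_a/2\}.
$$
Since $\mathbb P(D_a\le u)\asymp u^k$ for $u\le1$, the right side has mean at most
$$
C\big(M^{-2/k}+\rho^2+M\rho^{k+2}\big)\le C\rho^2 .
$$
By (G1), the total shortfall is at most $CM\tau+Cn\rho^2\le Cn\varepsilon$.

**(II) The case $\alpha>0$.** Run LinUCB on the $M$ actions. Let $V_{t,a}=I_d+\sum_{s<t:A_s=a}X_sX_s^\top$, and let $\hat\theta_{t,a}$ be the corresponding ridge estimate. We use two facts from [1, Theorem 2 and Lemma 11]. First, with probability at least $1-1/n$, for all $t$, $a\le M$ and $x$,
$$
|x^\top(\hat\theta_{t,a}-\theta_a)|\le C\sqrt{\log n}\,\|x\|_{V_{t,a}^{-1}} .
$$
Second, $\sum_{t:A_t=a}\|X_t\|^2_{V_{t,a}^{-1}}\le2d\log(1+n)$ for every $a$.

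Let $\eta_t$ be the confidence width of the played action and $\Delta_t=\Delta(X_t,\theta_{A_t})$. On the confidence event, optimism gives $\Delta_t\le\min_{a\le M}\Delta(X_t,\theta_a)+2\eta_t$. So either $\Delta_t$ is at most twice this minimum, or $\Delta_t\le4\eta_t$. Since $\Delta_t\ge cU_{A_t}$,
$$
\Delta_t\le2\min_{a\le M}\Delta(X_t,\theta_a)+\varepsilon+\frac{C\eta_t^2}{\max\{\varepsilon,U_{A_t}\}} .
$$
A dyadic decomposition gives $\mathbb E[1/\max\{\varepsilon,U\}]\le C\varepsilon^{\min\{\alpha,1\}-1}\log n$. Summing over rounds, the shortfall is at most
$$
C+CnM^{-1/\beta}+n\varepsilon+CM\varepsilon^{\min\{\alpha,1\}-1}\log^3n\;\le\;Cn\varepsilon+C\varepsilon^{-\gamma}\log^3n .
$$
Both $n\varepsilon$ and $\varepsilon^{-\gamma}$ equal $n^{\gamma/(\gamma+1)}$. ∎
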